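\documentclass{amsart}
\usepackage{amssymb, amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\G}{\mathcal{G}}

\begin{document}

\title[Garsia's Inequality by Swapping]{A Short Proof of Garsia's Weighted Permutation Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove Garsia's $L^2$ maximal inequality for weighted partial sums of a randomly permuted real sequence with sum zero. The proof squares a recursion for the maximum and handles the cross terms by swapping two draws. It allows arbitrary fixed real weights and gives the constant $3$, where Garsia had $80$ and the martingale proof of Pozdnyakov and Steele had $80+4/205$. We also recover the other permutation inequalities of Pozdnyakov and Steele, and we show that the constant $4$ in their max-averages inequality can be lowered to $3$.
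\end{abstract}

\maketitle

\section{Introduction: How Much Does the Inequality Need?}

Fix $n\geq 2$ and real numbers $x_1,x_2,\ldots,x_n$ with sum zero. Let $\sigma$ be a uniformly random permutation of $\{1,2,\ldots,n\}$, so that the values $X_i=x_{\sigma(i)}$ form a sample without replacement. Given fixed real weights $a_1,a_2,\ldots,a_n$, put $W_0=0$ and
$$
W_k=a_1X_1+\cdots+a_kX_k, \qquad A=\sum_{i=1}^n a_i^2, \qquad B=\sum_{i=1}^n x_i^2 .
$$
Garsia's inequality says that, for a universal constant $C$,
\begin{equation}\label{eq:Garsia}
E\max_{1\leq k\leq n}W_k^2\leq C\,\frac{AB}{n-1}.
\end{equation}
Garsia (1970, p.~92) proved it with $C=80$. It is also the culminating result of Pozdnyakov and Steele (2012, Proposition~9), who reach $C=80+4/205$ by constructing suitable martingales. How much does one have to know about sampling in order to prove \eqref{eq:Garsia}?

It is enough to know that exchanging two draws does not change the law of the sample. Section~\ref{sec:main} contains the entire proof, with $C=3$, and Section~\ref{sec:compare} compares it with earlier arguments. The later sections give an extension to arrays and treat the remaining inequalities of Pozdnyakov and Steele.

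\section{A Recursion and a Swap}\label{sec:main}

We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$, and we set $P=\sum_i a_i^+$ and $N=\sum_i a_i^-$.

\begin{theorem}[Garsia's Inequality with Constant 3]\label{thm:main}
For $n\geq2$, real numbers $a_1,\ldots,a_n$, and real numbers $x_1,\ldots,x_n$ with sum zero,
\begin{equation}\label{eq:main}
\frac{1}{n!}\sum_{\sigma}\max_{1\leq k\leq n}\Big|\sum_{i=1}^k a_ix_{\sigma(i)}\Big|^2
\leq \frac{2AB}{n}+\frac{4PNB}{n(n-1)}\leq \frac{3AB}{n-1}.
\end{equation}
\end{theorem}

\begin{proof}
For $0\leq i\leq n$, let $R_i=\max_{i\leq k\leq n}(W_k-W_i)$ be the largest rise after time $i$. Then $R_n=0$ and $R_{i-1}=(a_iX_i+R_i)^+$, so
\begin{equation}\label{eq:square}
R_{i-1}^2-R_i^2\leq a_i^2X_i^2+2a_iX_iR_i .
\end{equation}
We sum over $i$ and take expectations. Since $EX_i^2=B/n$, and since the zero sum gives $nX_i=\sum_j(X_i-X_j)$, we get
\begin{equation}\label{eq:sum}
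ER_0^2\leq \frac{AB}{n}+\frac1n\sum_{i,j}2a_iE[(X_i-X_j)R_i].
\end{equation}

Let $R_i^{(j)}$ be the value of $R_i$ after $X_i$ and $X_j$ are swapped. The swap preserves the law of the sample and reverses the sign of $X_i-X_j$, so
\begin{equation}\label{eq:swap}
2E[(X_i-X_j)R_i]=E\big[(X_i-X_j)(R_i-R_i^{(j)})\big].
\end{equation}
For $j\leq i$ this is zero, because $R_i$ involves only $X_{i+1},\ldots,X_n$. For $j>i$ the swap adds $a_j(X_i-X_j)$ to the sums $W_k-W_i$ with $k\geq j$ and leaves the other sums in the definition of $R_i$ alone. Hence
\begin{equation}\label{eq:theta}
R_i^{(j)}-R_i=\theta\, a_j(X_i-X_j)\quad\text{for some random }\theta\in[0,1].
\end{equation}
Also, $E(X_i-X_j)^2=\frac{1}{n(n-1)}\sum_{p,q}(x_p-x_q)^2=\frac{2B}{n-1}$. Thus for $j>i$ we have
$$
2a_iE[(X_i-X_j)R_i]=-a_ia_jE[\theta(X_i-X_j)^2]\leq (a_ia_j)^-\frac{2B}{n-1}.
$$
As $\sum_{i<j}(a_ia_j)^-=PN$, the bound \eqref{eq:sum} gives
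$$
E\Big(\max_{0\leq k\leq n}W_k\Big)^2=ER_0^2\leq\frac{AB}{n}+\frac{2PNB}{n(n-1)}.
$$
Adding the same bound for the weights $-a_i$ proves the first inequality of \eqref{eq:main}. The second follows from $4PN\leq(P+N)^2=(\sum_i|a_i|)^2\leq nA$.
\end{proof}

\section{Special Weights and Earlier Arguments}\label{sec:compare}

When the weights have one sign, $PN=0$ and the bound is $2AB/n$. In particular, the plain sums $S_k=X_1+\cdots+X_k$ satisfy
$$
E\max_{1\leq k\leq n}S_k^2\leq 2B .
$$
Pozdnyakov and Steele (2012, Proposition~2) prove this with $41/5$ in place of $2$, and they credit the constant $2$ to Chobanyan (1994); see also Chobanyan and Salehi (2000). For the weights $a_i=(-1)^i$, Theorem~\ref{thm:main} gives at most $(2+n/(n-1))B\leq 4B$, where their Proposition~7 has $(17+16/17)B$. Their Proposition~8 is \eqref{eq:Garsia} with $C=16(1+2V_n(a))$ for a certain $V_n(a)\geq0$, so it follows as well.

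The proof of \eqref{eq:Garsia} by Pozdnyakov and Steele finds two martingales, computes their second moments, and applies Doob's inequality to each. These martingales have the denominator $n-k$, which spoils the estimates near the end of the sample. The sample is therefore cut in half and the two halves are recombined, with attention to odd $n$ and to small $n$. None of these steps occurs in Section~\ref{sec:main}.

The two tools that replace them are classical. The recursion is that of Lindley (1952), and Kingman (1962) squared it to bound waiting times. Newman and Wright (1981) used the squared recursion to prove a maximal inequality for associated variables, and Matu\l a (1992) adapted it to negatively associated ones. The identity \eqref{eq:swap} is the antisymmetry device of Stein's exchangeable pairs; see Stein (1986), and see Chatterjee (2005) for its use in concentration bounds for permuted sums.

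The work on negative association is the closest to our proof. In fact, it offers another route to \eqref{eq:Garsia}, although we have not seen this recorded. Samples without replacement are negatively associated by a theorem of Joag-Dev and Proschan (1983), and nonnegative weights preserve this property. For centered, negatively associated summands, the expected maximal square of the partial sums is at most twice the sum of the variances (Shao (2000)). Weights of mixed sign can destroy negative association, but one can treat $a^+$ and $a^-$ separately and recombine them to get the bound $4AB/n$.

Written out in full, that route needs the recursion, a proof of the correlation inequality, and the splitting of the weights. The point of our argument is that the last two can be dropped. One does not need the cross terms to be negative, because the swap shows directly that they are small.

\section{Swapping in an Array}

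Since the swap does not rely on the signs of correlations, it works even when the summands are unrelated functions of the draws. Let $d(i,p)$ be a real $n\times n$ array with zero row sums, and put
$$
Y_i=d(i,\sigma(i)),\qquad \Delta_{ij}=d(i,\sigma(i))-d(i,\sigma(j)),\qquad D_i=\sum_{p=1}^n d(i,p)^2 .
$$
Then $EY_i^2=D_i/n$ and $nY_i=\sum_j\Delta_{ij}$, while $E\Delta_{ij}^2=2D_i/(n-1)$ for $j\neq i$.

Define $R_i$ as before with $Y_i$ in place of $a_iX_i$. Swapping $\sigma(i)$ and $\sigma(j)$ reverses the sign of $\Delta_{ij}$. For $j\leq i$ it fixes $R_i$, so $E[\Delta_{ij}R_i]=0$. For $j>i$ it moves $R_i$ by at most $|\Delta_{ji}|$, so
$$
2E[\Delta_{ij}R_i]\leq E|\Delta_{ij}\Delta_{ji}|\leq\frac{D_i+D_j}{n-1}.
$$
The analog of \eqref{eq:sum} is therefore
$$
ER_0^2\leq\frac1n\sum_iD_i+\frac1n\sum_{i<j}\frac{D_i+D_j}{n-1}=\frac2n\sum_iD_i .
$$
Adding the bound for $-d$ gives the following result.

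\begin{proposition}[Array Inequality]
If $n\geq2$ and each row of the real $n\times n$ array $d$ sums to zero, then
$$
\frac{1}{n!}\sum_\sigma\max_{1\leq k\leq n}\Big|\sum_{i=1}^k d(i,\sigma(i))\Big|^2\leq\frac4n\sum_{i,p}d(i,p)^2 .
$$
\end{proposition}

\section{The Discrete Bridge and Fourth Powers}

Now take $n=2m$, let half of the $x_i$ equal $1$ and half equal $-1$, and let every weight be $1$. For nondecreasing $f$, the swap and \eqref{eq:theta} give
$$
E[X_if(R_i)]=\frac1{2n}\sum_{j>i}E\big[(X_i-X_j)\big(f(R_i)-f(R_i^{(j)})\big)\big]\leq0 .
$$
With $f(t)=t$, this and \eqref{eq:square} show that $ER_i^2\leq n-i$. Next, the fourth power of the recursion gives
$$
R_{i-1}^4-R_i^4\leq 4X_i(R_i^3+R_i)+6R_i^2+1,
$$
so with $f(t)=t^3+t$ we find
$$
ER_0^4\leq\sum_{i=1}^n\big(6(n-i)+1\big)\leq 3n^2=12m^2 .
$$
The same bound holds for the reflected walk, and hence $E\max_kS_k^4\leq24m^2$. Finally, the numbers $c_k=k(2m-k)/(2m-1)$ lie in $[0,m]$, so $(S_k^2-c_k)^2\leq S_k^4+m^2$. We obtain Proposition~5 of Pozdnyakov and Steele with $25$ in place of $128$.

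\begin{proposition}[Discrete Bridge Inequality]
If $m\geq 1$ and $S_k$ denotes the $k$th partial sum of a uniformly random arrangement of $m$ copies of $1$ and $m$ copies of $-1$, then
$$
E\max_{1\leq k\leq 2m-1}\Big|S_k^2-k\frac{2m-k}{2m-1}\Big|^2\leq25m^2 .
$$
\end{proposition}

\section{Averages and Reverse Sampling}

Two inequalities of Pozdnyakov and Steele remain, their Propositions~1 and~4. For these we keep their use of Doob's inequality. The martingales, however, need no construction. Read backwards, they are sample means and $U$-statistics, whose reverse martingale property is classical (see Berk (1966)).

We return to general $x_i$ with sum zero. Let $\G_k$ be generated by $\sigma(k+1),\ldots,\sigma(n)$. These sigma-fields decrease in $k$, so Doob's $L^2$ inequality says that every random variable $Z$ satisfies
\begin{equation}\label{eq:Doob}
E\max_{2\leq k\leq n}\big(E[Z|\G_k]\big)^2\leq4EZ^2 .
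\end{equation}
Given $\G_k$, the first $k$ draws are a known collection in uniformly random order. Thus, for $k\geq2$, the conditional expectation of $h(X_1,X_2)$ is the average of $h(X_i,X_j)$ over distinct $i,j\leq k$.

First take $Z=(X_1+X_2)/2$. Then $E[Z|\G_k]=S_k/k$ for $k\geq 2$, and
$$
4EZ^2=\frac{4B}{n}-E(X_1-X_2)^2\leq \frac{2B}{n}.
$$
Including the index $k=1$ in the maximum costs at most $EX_1^2=B/n$, so \eqref{eq:Doob} gives the next bound.

\begin{proposition}[Max-Averages Inequality]\label{prop:averages}
For $n\geq2$ and real $x_1,\ldots,x_n$ with sum zero,
$$
E\max_{1\leq k\leq n}(S_k/k)^2\leq 3B/n .
$$
\end{proposition}

Pozdnyakov and Steele proved this with the constant $4$, and they singled out the question of whether $4$ is best possible. The answer is no.

Next put $T_k=X_1^2+\cdots+X_k^2$ and $Q=\sum_ix_i^4$, and take
$$
Z=(n-1)X_1X_2+(X_1^2+X_2^2)/2.
$$
For $k\geq2$ we have
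$$
E[Z|\G_k]=(n-1)\frac{S_k^2-T_k}{k(k-1)}+\frac{T_k}{k}=\frac{(n-1)S_k^2-(n-k)T_k}{k(k-1)}.
$$
Averaging over pairs of distinct indices and using the zero sum, we get
$$
EX_1^4=\frac Qn,\qquad EX_1^3X_2=-\frac{Q}{n(n-1)},\qquad EX_1^2X_2^2=\frac{B^2-Q}{n(n-1)},
$$
and therefore
$$
4EZ^2=\frac{4(n-1)^2+2}{n(n-1)}(B^2-Q)-\frac{6Q}{n}\leq4(B^2-Q).
$$
Now \eqref{eq:Doob} yields their quadratic inequality with its original constant.

\begin{proposition}[Pozdnyakov and Steele]
For $n\geq2$ and real $x_1,\ldots,x_n$ with sum zero,
$$
E\max_{2\leq k\leq n}\left|\frac{S_k^2-\frac{n-k}{n-1}T_k}{k(k-1)}\right|^2\leq\frac{4(B^2-Q)}{(n-1)^2}.
$$
\end{proposition}

\section{Remarks and Questions}

The constant of Theorem~\ref{thm:main} is within a factor of two of the best one. To see this, take the $x_i$ of the discrete bridge, with $a_i=1$ for $i\leq r$ and $a_i=0$ otherwise. As $n\to\infty$, the first $r$ draws converge in law to independent signs. If we then let $r\to\infty$, Donsker's theorem and Fatou's lemma show that any universal $C$ in \eqref{eq:Garsia} is at least $E\sup_{t\leq1}\beta_t^2$, where $\beta$ is standard Brownian motion. If $\tau$ is the exit time of $\beta$ from $(-1,1)$, then scaling and the formula $Ee^{-\lambda\tau}=1/\cosh\sqrt{2\lambda}$ give
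$$
E\sup_{t\leq1}\beta_t^2=E\frac1\tau=\int_0^\infty\frac{d\lambda}{\cosh\sqrt{2\lambda}}=1.83\ldots .
$$

We have not determined the best constant in either Theorem~\ref{thm:main} or Proposition~\ref{prop:averages}. For the theorem, the excess over $2$ comes entirely from pairs of weights with opposite signs, and a natural next question is whether \eqref{eq:Garsia} holds with $C=2$ for all real weights.

\end{document}
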